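# NEAR-GLOBAL MINIMIZATION OF A TIKHONOV FUNCTIONAL WITH A NON-CONVEX SPARSITY CONSTRAINT FOR ELLIPTIC SMOOTHING OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Tikhonov functional with an $\ell_p$-penalty, $0<p<1$, for the reconstruction of point sources in a cube of $\mathbb R^d$. The forward operator is linear and satisfies the stability and kernel estimates of an injective elliptic operator that smooths by $s>d/2$ orders. We prove that a vector which cannot be improved by changing $r(\varepsilon)$ of its entries is a global minimizer up to the factor $1+\varepsilon$. The number $r(\varepsilon)$ is independent of the grid, the data, and the regularization parameter. We then construct a randomized multilevel surrogate iteration which reaches this accuracy in expectation, at a linear rate with the same uniformity. For deconvolution and fixed $\varepsilon$, its cost is nearly linear in the number of unknowns, although the constants grow very fast as $\varepsilon\to0$. No sparsity, separation, source condition, or noise bound is needed. The first result is also proven for translation invariant problems with $0<s<d/2$, including X-ray tomography in the pixel basis. Exact minimization is shown to be NP-hard in our class with $s>d/2$.

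**Key words.** sparsity, non-convex regularization, global minimization, surrogate functional, multilevel method

**AMS subject classifications.** 65J20, 65J22, 65K10, 90C26, 68W25

## 1. Introduction.

Let $Ax=y$ be a linear ill-posed equation for which only noisy data $y^\delta$ are available. A sparse approximate solution can be defined as a minimizer of

$$J(x)=\|Ax-y^\delta\|^2+\alpha R(x),\qquad R(x)=\sum_{t\in\Lambda}|x(t)|^p, \tag{1.1}$$

where $\alpha>0$, $0<p<1$, and $\Lambda$ is an index set. Zarzer [27] and Grasmair [19] showed that this is a regularization method. Their theorems concern *global* minimizers, and local ones are no substitute: $x=0$ is always a local minimizer, while $J(0)/\inf J$ can be arbitrarily large. Our aim is to determine how closely the global minimum can be approached by an efficient algorithm.

The problem was taken up by Ramlau and Zarzer [24]. They stressed that the restricted isometry and null space properties, on which results such as [13] rest, should not be expected of ill-posed operators. They transformed (1.1) into a functional with a convex penalty and a nonlinear operator $\mathcal G$, and obtained critical points by the surrogate method, which originates in [12]. Convergence to critical points is also known for thresholding applied directly to (1.1) [6].

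For global minimization, [24] proposes the TIGRA method [23] and verifies its source condition $u=\mathcal G'(u)^*w$ for sparse solutions. However, the theory of TIGRA also needs $L_{\mathcal G}\|w\|$ to be small, where $L_{\mathcal G}$ is the Lipschitz constant of $\mathcal G'$. For $\mathcal G(u)=A(\operatorname{sgn}(u)|u|^{2/p})$, the source condition gives $\langle w,\mathcal G''(u)(e_t,e_t)\rangle=2/p-1$ whenever $u(t)\ne0$. Hence $L_{\mathcal G}\|w\|>1$ for every nonzero solution, and this approach does not settle the question.

For general matrices, minimizing (1.1) is strongly NP-hard [8], even with a considerable additive error [7]. There are positive results for $p=0$ and banded Gram matrices with fixed bandwidth and spectral bounds. These include additive approximation schemes [3, 18] and methods that are exact with high probability for random data [16]. For non-convex spike estimation, basins of attraction have been described under separation and restricted isometry assumptions [25]. These results do not apply uniformly to a smoothing operator on a fine grid, where neighboring columns become parallel and the condition number tends to infinity.

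In this paper we treat such operators for arbitrary data. Under Assumption 2.1, which describes linear elliptic smoothing of order $s>d/2$ acting on point sources, we prove two results.

- Every vector that is optimal with respect to changes of $r(\varepsilon)$ entries satisfies $J(x)\le(1+\varepsilon)\inf J$ (Theorem 5.3).
- On a grid with $N$ points, a multilevel surrogate iteration satisfies
$$\mathbb E\,J(x^n)\le(1+\varepsilon)\inf J+(1-\theta)^n\|y^\delta\|^2,$$
where $\theta=\theta(\varepsilon)>0$ is independent of $N$, $\alpha$, and $y^\delta$ (Theorem 6.3). One step costs one application of $A^*A$ and $O_\varepsilon(N\log N)$ further operations.

The error $\varepsilon$ cannot be removed in polynomial time unless P = NP. We know of no earlier approximation scheme for (1.1) with $0<p<1$ that is uniform in the discretization of an ill-posed problem.

The main observation is that, for $0<p<1$, the amplitude of a spike determines a length scale. A spike can thus be placed in position and scale like a wavelet, and any two good candidates can be compared block by block.

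Several tools are borrowed. Randomly shifted partitions go back to [1, 22], and the comparison of a local with a global optimum through a partition is modeled on the analysis of $k$-means in [10, 17]. Exchange neighborhoods for sparse regression are studied in [21]. Stable multilevel splittings and subspace corrections come from [4, 26]. Lemma 3.1 is an estimate of the type used in wavelet matrix compression [2]; see [20] for kernel matrices and interpolets.

Section 2 specifies the operators, and Section 3 collects multilevel estimates. Section 4 relates amplitudes to scales. The decomposition and the first main theorem are proven in Section 5, and the algorithm is analyzed in Section 6. Section 7 treats translation invariant problems with $s<d/2$, and Section 8 contains the hardness result.

Throughout, $|\cdot|$ is the maximum norm on $\mathbb R^d$, and $1_Sx$ is the restriction of $x$ to $S$. Entries of a vector are written $x(t)$, subscripts refer to levels, and $x^n$ is an iterate. We take $0<\varepsilon\le1$ and often use $R(v+w)\le R(v)+R(w)$.

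## 2. The class of operators.

Let $s>d/2$, $\sigma=s-d/2$, and let $m>s$ be an integer. Let $\Omega=[0,b]^d$, where $b$ is an integer that is at least a constant $b_0(m)$. Any cube can be brought into this form by a translation and a dilation. We put $\Gamma_j=2^{-j}\mathbb Z^d\cap\Omega$.

The index set is either $\Lambda=\Omega$ or a grid $\Lambda=\Gamma_L$, $L\ge1$, with $N$ points. A vector $x\in\ell_p(\Lambda)$ is identified with the measure $\sum_tx(t)\delta_t$. The operator $Ax=\sum_tx(t)A\delta_t$ maps into a real Hilbert space, and

$$K(\xi,t)=\langle A\delta_\xi,A\delta_t\rangle,\qquad \xi,t\in\Omega,$$

is the kernel of $A^*A$.

**ASSUMPTION 2.1.** *There is a constant $C_A$ with the following properties.*

(A1) *$\|x\|_{H^{-s}(\mathbb R^d)}\le C_A\|Ax\|$ for all $x\in\ell_1(\Omega)$.*

(A2) *For all $\xi,t\in\Omega$ we have $|K(\xi,t)|\le C_A(1+|t-\xi|)^{-d-1}$. Moreover, for each $0<\ell\le1$ there is a polynomial $\Pi$ of degree less than $m$, depending on $\xi,t,\ell$, such that*

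$$|K(\xi,t')-\Pi(t')|\le C_A\,\ell^{2\sigma}(1+|t-\xi|/\ell)^{-d-1}\qquad\text{for }t'\in\Omega,\ |t'-t|\le\ell .$$

Constants $C,c>0$ depend only on $d,s,p,m,C_A$. Any further dependence is shown by a subscript. In particular, no constant depends on $b$, $\Lambda$, $\alpha$, or $y^\delta$.

**PROPOSITION 2.2.** *Suppose that $K(\xi,t)=\int e^{i(\xi-t)\cdot\zeta}k(\xi,\zeta)\,d\zeta$, where $|\partial_\zeta^\beta k|\le C_\beta(1+|\zeta|)^{-2s-|\beta|}$ for all multi-indices $\beta$. Then* (A2) *holds for every $m>2s+1$.*

*Proof.* A smooth dyadic partition in $\zeta$ and integration by parts give $K=\sum_{j\ge0}K_j$ with

$$|\partial_t^\beta K_j(\xi,t)|\le C2^{j(|\beta|-2\sigma)}(1+2^j|t-\xi|)^{-d-1}$$

for derivatives of order $|\beta|\le m$. Summation yields the first bound.

Let $\Pi$ be the sum of the Taylor polynomials at $t$ of those $K_j(\xi,\cdot)$ for which $2^j\ell<1$. For these $j$ we have $1+2^j|t-\xi|\ge2^j\ell(1+|t-\xi|/\ell)$, so the Taylor remainder is at most

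$$C(2^j\ell)^{m-2s-1}\ell^{2\sigma}(1+|t-\xi|/\ell)^{-d-1}.$$

For the other $j$ we have $|K_j(\xi,t')|\le C4^{-\sigma j}(1+|t-\xi|/\ell)^{-d-1}$. Both series are geometric. ☐

Thus Assumption 2.1 covers every convolution $Ax=\varkappa*x\in L^2(\mathbb R^d)$ for which $|\hat\varkappa|^2$ is such a symbol and is at least $c(1+|\zeta|)^{-2s}$. Examples are all Matérn kernels $K$, and the identification of point sources in $(1-\Delta)u=x$ from $u\in L^2(\mathbb R^d)$ for $d\le3$. Translation invariance is not required.

Dividing $x$ and $y^\delta$ by $\alpha^{1/(2-p)}$ turns $J$ into a multiple of the same functional with $\alpha=1$. In Sections 3–6 we therefore work with

$$J(x)=\|Ax-y\|^2+R(x),\qquad y:=\alpha^{-1/(2-p)}y^\delta,$$

and return to general $\alpha$ in the theorems. We write $J^*=\inf_{\ell_p(\Lambda)}J$.

## 3. Properties of the multilevel operators $I_j$.

We use the interpolating scaling functions of Deslauriers and Dubuc [14], adapted to an interval as in [15]. For $j\ge1$ and $\xi\in\Gamma_j$, these are functions $\phi_{j,\xi}\in C^m(\mathbb R^d)$ with the following properties, where $\rho=\rho(m)$ is an integer.

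(P1) $\phi_{j,\xi}(t)=0$ for $|t-\xi|>\rho2^{-j}$, and $|\partial^\beta\phi_{j,\xi}|\le C2^{j|\beta|}$ for $|\beta|\le m$.

(P2) $\phi_{j,\xi}$ equals one at $\xi$ and vanishes at the other points of $\Gamma_j$.

(P3) The spaces $V_j=\operatorname{span}\{\phi_{j,\xi}|_\Omega\}$ increase with $j$ and contain the polynomials of degree less than $m$.

We recall the construction on $[0,b]$. Fix a large odd degree $n_0$. Extend the nodal values beyond each endpoint by the polynomial through the $n_0+1$ outermost values, and apply the Deslauriers–Dubuc scheme of degree $n_0$. The limit is $C^m$ if $n_0$ is large [11, 15]. The $n_0+1$ outermost values on the next grid lie on the same polynomial, which gives nestedness. Tensor products and a smooth cutoff outside $\Omega$ complete the construction.

Define

$$I_jx=\sum_{\xi\in\Gamma_j}\langle x,\phi_{j,\xi}\rangle\delta_\xi\quad(j\ge1),\qquad I_0=0,\qquad D_j=\mathrm{Id}-I_j .$$

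For $j\ge1$, the measures $x$ and $I_jx$ agree on $V_j$. Hence $D_jx$ annihilates the polynomials of degree less than $m$, and $I_iI_j=I_i$ for $0\le i\le j$. Also, $I_jx=x$ if $j\geq1$ and $x$ is supported in $\Gamma_j$. In particular, each $I_j$ maps $\ell_p(\Lambda)$ into itself.

A *cell of level $j$* is a set $q=2^{-j}(\nu+[0,1)^d)$ with $\nu\in\mathbb Z^d$. We put

$$\omega_j=4^{-\sigma j},\qquad \|w\|_{(j)}^2=\omega_j\sum_{q\text{ of level }j}\|1_qw\|_1^2 .$$

For $i\le j$, the definition and (P1) give

$$2^{-s(j-i)}\|w\|_{(i)}\le\|w\|_{(j)}\le2^{-\sigma(j-i)}\|w\|_{(i)}, \tag{3.1}$$

$$\omega_j\|w\|_2^2\le\|w\|_{(j)}^2,\qquad \|I_jw\|_{(j)}\le C\|w\|_{(j)} . \tag{3.2}$$

All vectors in the next two lemmas are finitely supported.

**LEMMA 3.1.** *For $0\le i\le j$ and $\lambda\ge0$,*

$$\sum_{|t-t'|\ge\lambda2^{-i}}|w(t)|\,|v(t')|\,|\langle AD_i\delta_t,AD_j\delta_{t'}\rangle|\le\frac{C2^{-\sigma(j-i)}}{1+\lambda}\|w\|_{(i)}\|v\|_{(j)} . \tag{3.3}$$

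*Consequently, for finite sums,*

$$\Big\|A\sum_jD_jw_j\Big\|^2\le C\sum_j\|w_j\|_{(j)}^2 . \tag{3.4}$$

*Proof.* The measure $D_j\delta_{t'}$ has total variation at most $C$ and is supported within distance $\rho2^{-j}$ of $t'$. We use the second part of (A2) if $j\ge1$ and $\rho2^{-j}\le1$, and the first part otherwise. This gives

$$|\langle A\delta_\xi,AD_j\delta_{t'}\rangle|\le C\omega_j(1+2^j|\xi-t'|)^{-d-1}.$$

Let $\bar w=\sum_t|w(t)|\,|D_i\delta_t|$. Then $\|\bar w\|_{(i)}\le C\|w\|_{(i)}$, and the left-hand side of (3.3) is at most

$$C\omega_j\sum_{|\xi-t'|\ge(\lambda-\rho)2^{-i}}\bar w(\xi)\,|v(t')|\,(1+2^j|\xi-t'|)^{-d-1}.$$

Group $\xi$ and $t'$ into cells of level $j$. Since

$$\sum_{\nu\in\mathbb Z^d,\ |\nu|\ge\lambda-\rho-1}(1+|\nu|)^{-d-1}\le\frac C{1+\lambda},$$

Young's convolution inequality gives the bound $C(1+\lambda)^{-1}\|\bar w\|_{(j)}\|v\|_{(j)}$. Now (3.1) yields (3.3). To obtain (3.4), expand the square and take $\lambda=0$. ☐

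**LEMMA 3.2.** *We have $\sum_{j\ge1}\|I_jh\|_{(j)}^2\le C\|Ah\|^2$.*

*Proof.* Let $f=\sum_\xi(I_jh)(\xi)\phi_{j,\xi}$. By (P1),

$$\int(1+4^{-j}|\zeta|^2)^m|\hat f|^2\,d\zeta\le C2^{-jd}\|I_jh\|_2^2 .$$

Since $\|I_jh\|_2^2=\langle h,f\rangle$, the Cauchy–Schwarz inequality gives

$$\|I_jh\|_{(j)}^2=\omega_j\|I_jh\|_2^2\le C\int4^{-sj}(1+4^{-j}|\zeta|^2)^{-m}|\hat h|^2\,d\zeta .$$

As $0<s<m$, the weights sum over $j$ to at most $C(1+|\zeta|^2)^{-s}$. The assertion follows from (A1). ☐

## 4. Amplitudes and scales.

On scale $2^{-j}$, the penalty and the quadratic term balance at the amplitude

$$a_j=\omega_j^{-1/(2-p)} .$$

These numbers grow geometrically, and $a_j^{p-2}=\omega_j$. For real $u$ we therefore have

$$|u|^p\le a_j^p+\omega_ju^2,\qquad\text{and}\qquad\omega_ju^2\le|u|^p\quad\text{if }|u|\le a_j . \tag{4.1}$$

**DEFINITION 4.1.** *The level of a nonzero entry $x(t)$ is the least $j\ge1$ with $|x(t)|\le a_j$. A vector $x\in\ell_p(\Lambda)$ is called thin if*

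(T1) *all its nonzero entries have modulus at least $c_0$;*

(T2) *for every $j\ge1$, each cell of level $j+j_0$ contains fewer than $k_0$ nonzero entries of level at most $j$.*

Thin vectors have finite support. The constants $c_0\in(0,1]$, $j_0$, and $k_0$ are fixed in the next proof. Condition (T1) is the familiar lower bound for the entries of local minimizers [9].

**PROPOSITION 4.2.**

(i) *If $x$ is not thin, then $J(x)$ can be strictly decreased by changing at most $k_0$ entries.*

(ii) *There is a randomized procedure that maps each finitely supported $x$ to a thin vector $\mathcal Tx$ with $\mathbb E\,J(\mathcal Tx)\le J(x)$. On $\Gamma_L$ it takes $O(N\log N)$ operations and evaluates neither $A$ nor $y$.*

*Proof.* Suppose that (T2) fails for some $j$, and let $S$ consist of $k_0$ of the offending points in one cell. For vectors $g$ supported in $S$, the conditions

$$I_{j+j_0}g=0,\qquad\sum_{t\in S}\operatorname{sgn}(x(t))g(t)=0$$

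amount to at most $(2\rho+2)^d+1$ linear equations. With $k_0=(2\rho+2)^d+2$ there is a solution $g\ne0$.

Let $[\tau_-,\tau_+]$ be the maximal interval on which no entry of $x+\tau g$ has changed sign. The second condition shows that this interval is bounded and that $|x(t)+\tau g(t)|\le k_0a_j$ on it for $t\in S$. We have $\tau_-<0<\tau_+$, and at each endpoint an entry vanishes. Since $g=D_{j+j_0}g$, (3.4) gives, in the interior,

$$\frac{d^2}{d\tau^2}J(x+\tau g)\le\big(Ck_04^{-\sigma j_0}-p(1-p)k_0^{p-2}\big)\,\omega_j\|g\|_2^2 .$$

We fix $j_0$ so that this is negative.

If (T1) fails at $t$, let $g=\delta_t$ and let $x(t)+\tau$ run between $0$ and $c_0\operatorname{sgn}x(t)$. Then $J(x+\tau g)$ is strictly concave, provided that $2C_A<p(1-p)c_0^{p-2}$. This fixes $c_0$.

In both cases one endpoint is strictly better than $x$, which proves (i). If the endpoint is drawn at random with $\mathbb E\tau=0$, concavity shows that $J$ does not increase in expectation.

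For (ii), start at a level $j$ whose cells contain at most one point of the support; on $\Gamma_L$ take $j=L$. Apply random steps of the first kind until (T2) holds for $j$, pass to $j-1$, and continue down to $1$. Each step removes an entry. A step at level $j$ changes only entries of level at most $j$, so it cannot destroy (T2) for a larger index. Finally, apply a step of the second kind to each entry violating (T1). This preserves (T2) because $c_0\le a_1$. Each of the $L\le\log_2N$ levels costs $O(N)$ operations. ☐

Finitely supported vectors are dense in $\ell_p(\Lambda)$, and $J$ is continuous. Hence

$$J^*=\inf\{J(z):z\text{ thin}\}\ge\min\{\|y\|^2,c_0^p\}. \tag{4.2}$$

**DEFINITION 4.3.** *A layered vector is a finite sequence $\mathbf h=(h_j)_{j\ge1}$ of finitely supported vectors in $\ell_p(\Lambda)$. We put $h=\sum_jh_j$ and*

$$\mu(\mathbf h)=\sum_j\big(a_j^p\,\#\operatorname{supp}h_j+\|h_j\|_{(j)}^2\big).$$

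By (4.1) and (3.2), $\sum_jR(h_j)\le\mu(\mathbf h)$. Also, $\mu(\mathbf z-\mathbf x)\le2\mu(\mathbf z)+2\mu(\mathbf x)$.

A thin vector $x$ has a natural layering $\mathbf x$, in which $x_j$ consists of the entries of level $j$. These have modulus between $ca_j$ and $a_j$, and a cell of level $j$ contains at most $C$ of them. Therefore

$$\mu(\mathbf x)\le CR(x). \tag{4.3}$$

The next lemma shows that a spike of level $j$ need only be located up to a fixed fraction of $2^{-j}$.

**LEMMA 4.4.** *For each $\gamma\in(0,1)$ there is an integer $P$ such that every thin $z$ admits a layered vector $\mathbf z'$ with*

$$\operatorname{supp}z_j'\subset\Lambda\cap\Gamma_{j+2P},\qquad\mu(\mathbf z')\le CR(z),$$

$$\|Az'-y\|^2+\sum_jR(z_j')\le(1+3\gamma)J(z).$$

*Proof.* Move each spike of $z_j$ from its position $t$ to the lower corner $\tilde t\in\Lambda$ of its cell of level $j+2P$. Call the result $\tilde z_j$, and put

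$$w_j=z_j-\tilde z_j,\qquad z_j'=\tilde z_j+I_jw_j .$$

The support condition holds. No spike leaves its cell of level $j$, so (3.2) and (4.3) give the bound on $\mu$.

For $i\in\{j,j+P\}$, (P1) shows that $I_i(\delta_t-\delta_{\tilde t})$ has at most $C$ nonzero entries. They have modulus at most $C2^{i-j-2P}$ and lie within $C2^{-j}$ of $t$. Together with (3.1), this yields

$$R(I_jw_j)\le C4^{-pP}R(z_j),$$

$$\|I_{j+P}w_j\|_{(j)}\le C2^{-P}\|z_j\|_{(j)},\qquad\|w_j\|_{(j+P)}\le C2^{-\sigma P}\|z_j\|_{(j)} .$$

Now apply (3.4) to both sums in

$$z-z'=\sum_jD_{j+P}w_j+\sum_jD_jI_{j+P}w_j .$$

For large $P$ we obtain $\|A(z-z')\|^2\le\gamma^2R(z)$ and $\sum_jR(z_j')\le(1+\gamma)R(z)$. These inequalities imply the last assertion. ☐

## 5. A decomposition into local updates.

The difference of two candidates may contain large spikes whose images nearly cancel. Restricting it to subsets would destroy this cancellation. We show that the cancellation can be restored by correction spikes of negligible total penalty.

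**DEFINITION 5.1.** *Let $M,T$ be positive integers. A block is a triple $B=(l,l',Q)$ with integers $0\le l<l'\le l+M$ and a cube $Q=2^{-l}(\nu+[0,T)^d)$, $\nu\in\mathbb Z^d$, that meets $\Omega$. For a layered vector we put*

$$h^B=1_Q\sum_{l<j\le l'}h_j .$$

*A tiling is a family of blocks such that, for each $j\ge1$ and $t\in\Omega$, exactly one block satisfies $l<j\le l'$ and $t\in Q$.*

In sums over blocks, $l$, $l'$, and $Q$ refer to the block $B$ of the summand.

**PROPOSITION 5.2.** *For each $\gamma\in(0,1)$ there are $M$ and $T$ with the following property. Let $\mathbf h$ be a layered vector and $E=\|Ah\|^2+\mu(\mathbf h)$. Then there are a tiling and vectors $g_B=h^B+e_B$, only finitely many of them nonzero, such that*

(a) *$\sum_Bg_B=h$, $I_lg_B=0$, and $e_B$ is supported in $\Lambda\cap\Gamma_{l'}$ within distance $\rho2^{-l}$ of $Q$;*

(b) *$\sum_BR(e_B)\le\gamma E$;*

(c) *$\sum_B\|Ag_B\|^2\le\|Ah\|^2+\gamma E$;*

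(d) *$\sum_{B:\,g_B\ne0}\big(a_l^p+\omega_l\|g_B\|_2^2\big)\le C_\gamma E$.*

*Proof. Step 1: the cost of cutting at one level.* For $l\ge0$, let $h_{\le l}$ and $h_{>l}$ be the sums of the layers with $j\le l$ and $j>l$. Put

$$c_l=I_lh_{>l},\qquad n_l=\sum_{j>l}\#\operatorname{supp}h_j,$$

$$\beta_l=a_l^pn_l+\|h_{\le l}\|_{(l)}^2+\|I_lh\|_{(l)}^2 .$$

In this proof $c_l$ always denotes this vector, which vanishes for $l=0$. We claim that

$$\sum_{l\ge0}\beta_l\le CE. \tag{5.1}$$

For the first term of $\beta_l$, use $\sum_{l<j}a_l^p\le Ca_j^p$, which holds because $p>0$. For the second, (3.1) gives

$$\|h_{\le l}\|_{(l)}\le\sum_{j\le l}2^{-\sigma(l-j)}\|h_j\|_{(j)},$$

and Young's inequality applies. The third term is covered by Lemma 3.2.

The vector $c_l$ has at most $Cn_l$ nonzero entries, and it also equals $I_lh-I_lh_{\le l}$. Hence (3.2), (4.1), and (3.4) give

$$\|c_l\|_{(l)}^2+R(c_l)+\|AD_lh_{\le l}\|^2\le C\beta_l . \tag{5.2}$$

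*Step 2: cuts in scale.* Draw $\tau$ uniformly from $\{1,\dots,M\}$ and let

$$\mathcal L=\{0,\tau,\tau+M,\tau+2M,\dots\}.$$

For $l\in\mathcal L$ with successor $l'$, define

$$v_l=\sum_{l<j\le l'}h_j+c_{l'},\qquad u_l=D_lv_l .$$

Since $I_lI_{l'}=I_l$, we have $I_lv_l=c_l$. Thus $u_l=D_lh_{>l}-D_{l'}h_{>l'}$, and $\sum_{l\in\mathcal L}u_l=h$. We can also write

$$u_l=\tilde u_l-D_lh_{\le l}+D_{l'}h_{\le l'},\qquad\tilde u_l=\sum_{l\le j<l'}f_j,\qquad f_j=D_jI_{j+1}h . \tag{5.3}$$

We have $f_j=(I_{j+1}-I_j)h$ and $\|AD_jh\|^2\le C\omega_j\|h\|_1^2\to0$. Hence $Ah=\sum_{j\ge0}Af_j$. By (3.3) and (3.1),

$$|\langle Af_i,Af_j\rangle|\le C2^{-\sigma|i-j|}(\beta_{i+1}\beta_{j+1})^{1/2}.$$

The indices $i$ and $j$ belong to different $\tilde u_l$ with probability at most $|i-j|/M$. Each $l\ge1$ belongs to $\mathcal L$ with probability $1/M$. By (5.1), the quantity

$$\Big|\sum_{l\in\mathcal L}\|A\tilde u_l\|^2-\|Ah\|^2\Big|+\sum_{l\in\mathcal L\setminus\{0\}}\beta_l$$

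therefore has expectation at most $CE/M$. Fix $\tau$ for which it is at most $CE/M$. Using (5.2), (5.3), $h_{\le0}=0$, and the triangle inequality for square-summable sequences, we obtain

$$\sum_{l\in\mathcal L}\|Au_l\|^2\le\|Ah\|^2+\frac{CE}{\sqrt M},\qquad\sum_{l\in\mathcal L}R(c_l)\le\frac{CE}M . \tag{5.4}$$

Furthermore, (3.1), (5.1), and (5.2) give

$$\sum_{l\in\mathcal L}R(v_l)\le CE,\qquad\sum_{l\in\mathcal L}\|v_l\|_{(l)}^2\le CM4^{sM}E . \tag{5.5}$$

*Step 3: cuts in space.* Draw $\nu_0$ uniformly from $\{0,\dots,T-1\}^d$. For $l\in\mathcal L$, use the cubes

$$Q=2^{-l}(\nu_0+T\nu+[0,T)^d),\qquad\nu\in\mathbb Z^d,$$

that meet $\Omega$. This defines a tiling. Put

$$g_B=D_l(1_Qv_l),\qquad e_B=1_Qc_{l'}-I_l(1_Qv_l).$$

Then $g_B=h^B+e_B$, and (a) holds.

For fixed $l$ we have $\sum_Q\|Ag_B\|^2\le\|Au_l\|^2+X_l$, where $X_l$ is the sum of

$$|v_l(t)|\,|v_l(t')|\,|\langle AD_l\delta_t,AD_l\delta_{t'}\rangle|$$

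over the pairs $t,t'$ lying in different cubes. A pair with $|t-t'|<\sqrt T\,2^{-l}$ is separated with probability at most $C/\sqrt T$. We apply (3.3) with $\lambda=0$ to these pairs, and with $\lambda=\sqrt T$ to the others. This gives

$$\mathbb EX_l\le CT^{-1/2}\|v_l\|_{(l)}^2 .$$

For $l\ge1$, call $\xi\in\Gamma_l$ a boundary node if the support of $\phi_{l,\xi}$ meets more than one cube. This has probability at most $C/T$. At any other node, at most one of the vectors $I_l(1_Qv_l)$ is nonzero, and its value there is $c_l(\xi)$. Consequently,

$$\sum_QR(e_B)\le R(c_{l'})+R(c_l)+X_l',\qquad X_l'=\sum_{\xi\text{ boundary}}\ \sum_t|v_l(t)\phi_{l,\xi}(t)|^p,$$

and $\mathbb EX_l'\le CR(v_l)/T$. For $l=0$ the same holds with $X_0'=0$.

By (5.5), some $\nu_0$ satisfies

$$\sum_{l\in\mathcal L}(X_l+X_l')\le CM4^{sM}T^{-1/2}E .$$

In view of (5.4), (b) and (c) follow if we choose first $M$ and then $T$ sufficiently large.

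Finally, for fixed $l$ at most $\#\operatorname{supp}v_l\le Cn_l$ of the $g_B$ are nonzero. By (3.2), $\sum_Q\omega_l\|g_B\|_2^2\le C\|v_l\|_{(l)}^2$. Now (5.1) and (5.5) give (d). ☐

We call $x\in\ell_p(\Lambda)$ an *$r$-exchange minimizer* if $J(x)\le J(x+g)$ for every $g\in\ell_p(\Lambda)$ with at most $r$ nonzero entries.

**THEOREM 5.3.** *Let $0<p<1$ and $s>d/2$, and let Assumption 2.1 hold. For each $\varepsilon\in(0,1]$ there is an integer $r$, depending only on $\varepsilon,d,s,p,m,C_A$, such that every $r$-exchange minimizer of* (1.1) *satisfies*

$$J(x)\le(1+\varepsilon)J^* .$$

*This holds for all $y^\delta$ and $\alpha>0$, on every grid $\Lambda=\Gamma_L$, and for $\Lambda=\Omega$.*

*Proof.* Let $r\ge k_0$. Then $x$ is thin by Proposition 4.2. Let $z$ be any thin vector, and apply Proposition 5.2 to $\mathbf h=\mathbf z-\mathbf x$. By (4.3), $E\le C(J(x)+J(z))$.

By (T2) and (a), each $g_B$ has at most $C(2^MT)^d$ nonzero entries. Take $r$ at least this large. From $x+g_B=(x-x^B)+z^B+e_B$ we obtain

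$$0\le J(x+g_B)-J(x)\le2\langle Ax-y,Ag_B\rangle+\|Ag_B\|^2+R(z^B)-R(x^B)+R(e_B).$$

Summing over the tiling and using (a)–(c) gives

$$0\le J(z)-J(x)+C\gamma\,(J(x)+J(z)).$$

Choose $\gamma$ with $C\gamma\le\varepsilon/3$. Since $1+\varepsilon/3\le(1+\varepsilon)(1-\varepsilon/3)$, we get $J(x)\le(1+\varepsilon)J(z)$. The assertion follows from (4.2). ☐

## 6. Minimization by multilevel surrogate functionals.

Searching through all exchanges would involve about $N^r$ supports. We now restrict the search to $O_\varepsilon(N)$ problems of bounded size and carry out many updates at once.

Let $\Lambda=\Gamma_L$. We count real arithmetic operations, comparisons, powers, and random draws at unit cost. The entries of $K$ and the numbers $\langle y,A\delta_t\rangle$, $t\in\Lambda$, are taken as given. The values of the $\phi_{j,\xi}$ on $\Lambda$ can be tabulated by subdivision in $O(N\log N)$ operations.

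The parameters are chosen in the following order.

1. The number $\gamma$ is a small multiple of $\varepsilon$, specified in Lemma 6.2.
2. The integers $M,T,P$ are given by Proposition 5.2 and Lemma 4.4.
3. A small $\kappa>0$ is specified in Lemma 6.2.
4. A large integer $W$ is specified in Lemma 6.1.

Let $\mathcal B$ be the set of all blocks with $l<L$. It has at most $C_\gamma N$ elements. For $B\in\mathcal B$, let $Z_B$ consist of the points of $\Lambda\cap\Gamma_{l'+2P}$ within distance $\rho2^{-l}$ of $Q$. There is a number $r_1=r_1(\gamma)$ such that $\#(Z_B\cup\operatorname{supp}x^B)\le r_1$ for all thin $x$.

To solve the local problems by linear algebra, we majorize $|u|^p$ by

$$\psi(u)=\min_{\lambda\in F}\Big(\frac p2\lambda^{p-2}u^2+\Big(1-\frac p2\Big)\lambda^p\Big),$$

where the finite set $F\subset(0,\infty)$ is chosen so that

$$|u|^p\le\psi(u)\le|u|^p+\kappa(1+u^2)\qquad(u\in\mathbb R). \tag{6.1}$$

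Such a set exists. Each parabola lies above $|u|^p$ and touches it at $|u|=\lambda$. One small $\lambda$ gives the upper bound for $|u|\le\lambda$, one large $\lambda$ gives it for $|u|\ge\lambda$, and the remaining range is compact.

Let $x$ be thin. We call $w$ *admissible* for $B$ if it is supported in $Z_B$ and $I_lw=I_lx^B$. For instance, $I_lx^B$ is admissible. With $g=w-x^B$, the surrogate functional of the block is

$$S_B(w)=2\langle Ax-y,Ag\rangle+\|Ag\|^2+\kappa\omega_l\|g\|_2^2+a_l^p\sum_{t\in Z_B}\psi\Big(\frac{w(t)}{a_l}\Big)-R(x^B).$$

This is the minimum of at most $(\#F)^{r_1}$ strictly convex quadratic functions. Once $A^*(Ax-y)$ is known on $\Lambda$, an admissible global minimizer $w_B$ can thus be found in $C_\varepsilon$ operations. Put $\Delta_B=\min\{0,S_B(w_B)\}$.

The *color* of the block $(l,l',2^{-l}(\nu+[0,T)^d))$ is the triple

$$(l\bmod W,\ \ l'-l,\ \ \nu\bmod W).$$

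There are at most $MW^{d+1}$ colors. The algorithm is as follows.

> **Input:** $x^0=0$.
>
> **Iterate:** for $n=0,1,\dots$, with $x=x^n$:
>
> - Compute $w_B$ and $\Delta_B$ for all $B\in\mathcal B$.
> - Select a color for which the sum of the $\Delta_B$ is smallest.
> - Set $x^+=x+\sum(w_B-x^B)$, summing over the blocks of this color with $\Delta_B<0$.
> - Set $x^{n+1}=\mathcal Tx^+$.

**LEMMA 6.1.** *If $W$ is sufficiently large in terms of $\gamma$ and $\kappa$, then*

$$J(x^+)\le J(x)+\frac1{MW^{d+1}}\sum_{B\in\mathcal B}\Delta_B .$$

*Proof.* Let $W\ge\max\{M,2(T+2\rho+1)\}$. The following sums run over the updated blocks, and $g_B=w_B-x^B$. The vectors $x^B$ are restrictions of $x$ to disjoint sets. Hence

$$R(x^+)\le R(x)+\sum_B\big(R(w_B)-R(x^B)\big).$$

Let $G_l$ be the sum of the $g_B$ with first index $l$. Their supports have mutual distance at least $(W/2)2^{-l}$, so

$$\sum_l\|G_l\|_{(l)}^2\le r_1\sum_B\omega_l\|g_B\|_2^2 .$$

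Different first indices differ by a multiple of $W$. By admissibility, $g_B=\sum_tg_B(t)D_l\delta_t$. We apply (3.3) to the $G_l$, with $\lambda=W/2$ for equal levels and $\lambda=0$ for different levels. This gives

$$\sum_{B\ne B'}|\langle Ag_B,Ag_{B'}\rangle|\le Cr_1\big(W^{-1}+2^{-\sigma W}\big)\sum_B\omega_l\|g_B\|_2^2 .$$

Choose $W$ so that the factor in front of the last sum is at most $\kappa$. Expanding the residual and using the lower bound in (6.1), we find

$$J(x^+)\le J(x)+\sum_BS_B(w_B).$$

The selected color is at least as good as the average one, which proves the lemma. ☐

**LEMMA 6.2.** *The parameters $\gamma$ and $\kappa$ can be chosen, depending only on $\varepsilon,d,s,p,m,C_A$, such that every thin $x$ satisfies*

$$\sum_{B\in\mathcal B}\Delta_B\le-\Big(1-\frac\varepsilon3\Big)\big(J(x)-(1+\varepsilon)J^*\big).$$

*Proof.* Let $z$ be thin and put $H=J(x)+J(z)$. Take $\mathbf z'$ from Lemma 4.4 and apply Proposition 5.2 to $\mathbf h=\mathbf z'-\mathbf x$. Then $E\le CH$.

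If a block of the tiling has $l\ge L$, then $g_B=I_lg_B=0$. So all blocks with $g_B\ne0$ belong to $\mathcal B$. For these blocks,

$$\tilde w_B=x^B+g_B=(z')^B+e_B$$

is admissible by (a). From (6.1) we obtain

$$\begin{aligned}\Delta_B\le{}&2\langle Ax-y,Ag_B\rangle+\|Ag_B\|^2+R(\tilde w_B)-R(x^B)\\&+\kappa\big(r_1a_l^p+\omega_l\|\tilde w_B\|_2^2+\omega_l\|g_B\|_2^2\big).\end{aligned} \tag{6.2}$$

By (4.1), $\omega_l\|x^B\|_2^2\le4^{\sigma M}R(x^B)$. Together with (d), this shows that the second line of (6.2) sums to at most $\kappa C_\gamma H$. We fix $\kappa$ with $\kappa C_\gamma\le\gamma$.

The first line on the right of (6.2) vanishes when $g_B=0$, so it may be summed over the whole tiling. All $\Delta_B$ are nonpositive. Therefore (a)–(c) and Lemma 4.4 give

$$\begin{aligned}\sum_{B\in\mathcal B}\Delta_B&\le\|Az'-y\|^2+\sum_jR(z_j')-J(x)+C\gamma H\\&\le J(z)-J(x)+C_1\gamma H,\end{aligned}$$

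where $C_1\ge1$ is independent of $\gamma$. Put $\gamma=\varepsilon/(3C_1)$, take the infimum over $z$, and use $1+\varepsilon/3\le(1+\varepsilon)(1-\varepsilon/3)$. ☐

These two lemmas yield the main result.

**THEOREM 6.3.** *Let $0<p<1$ and $s>d/2$, let Assumption 2.1 hold, and let $\varepsilon\in(0,1]$. There are $\theta\in(0,1)$ and $C_\varepsilon$, depending only on $\varepsilon,d,s,p,m,C_A$, such that the following holds for all $y^\delta$, all $\alpha>0$, and every grid $\Lambda=\Gamma_L$ with $N$ points.*

(i) *The iterates, scaled back to the original variables, satisfy*

$$\mathbb E\,J(x^n)\le(1+\varepsilon)J^*+(1-\theta)^n\|y^\delta\|^2 .$$

(ii) *We have $\mathbb E\,J(x^n)\le(1+2\varepsilon)J^*$ as soon as*

$$n\ge C_\varepsilon\log\big(2+\alpha^{-1/(2-p)}\|y^\delta\|\big). \tag{6.3}$$

(iii) *One step requires one multiplication by the matrix $(K(\xi,t))_{\xi,t\in\Lambda}$ and at most $C_\varepsilon N\log N$ further operations. If $K(\xi,t)$ depends only on $\xi-t$, the entire step costs at most $C_\varepsilon N\log N$ operations.*

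(iv) *If $L$ is at least the right-hand side of* (6.3)*, then $J^*\le(1+\varepsilon)\inf_{\ell_p(\Omega)}J$. The iteration then also approximates the global infimum over arbitrary source positions.*

*Proof.* Put $\theta=(1-\varepsilon/3)/(MW^{d+1})$. All iterates are thin. Proposition 4.2 and Lemmas 6.1 and 6.2 give

$$\mathbb E\big[J(x^{n+1})\mid x^n\big]-(1+\varepsilon)J^*\le(1-\theta)\big(J(x^n)-(1+\varepsilon)J^*\big).$$

Induction proves (i). In the normalized variables, (4.2) gives

$$\|y\|^2\le\max\{1,c_0^{-p}\|y\|^2\}\,J^*,$$

which proves (ii).

One multiplication by $K$ yields $A^*(Ax-y)$. Each entry of $x$ belongs to at most $M^2T^d$ blocks, so all local problems can be assembled and solved in $C_\varepsilon N\log N$ operations. Thinning costs $O(N\log N)$. In the translation invariant case the matrix is multilevel Toeplitz and can be applied by the fast Fourier transform. This proves (iii).

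For (iv), by (4.2) it suffices to compare with thin $z\in\ell_p(\Omega)$ satisfying $J(z)\le\|y\|^2$. Their entries have modulus at most $\|y\|^{2/p}$, and hence level at most $C\log(2+\|y\|)$. Lemma 4.4, used with $\Lambda=\Omega$ and $\gamma=\varepsilon/3$, gives a vector $z'$ supported in $\Gamma_L$ with $J(z')\le(1+\varepsilon)J(z)$. ☐

**REMARK 6.4.** Since $J\ge J^*$, Markov's inequality turns (ii) into $J(x^n)\le(1+4\varepsilon)J^*$ with probability at least $1/2$. Randomness can be avoided by taking the better endpoint in each thinning step. Updating $A^*(Ax-y)$ after each of the $O(N)$ thinning steps costs $O(N^2)$ operations per iteration. Statements (i) and (ii) then hold without expectations.

**REMARK 6.5.** A relative error in $J$ is enough for a regularization estimate. Suppose that $\|Ax^\dagger-y^\delta\|\le\delta$ and $R(x^\dagger)\le\varrho$, and let $\alpha=\delta^2/(\varepsilon\varrho)$. If $J(x)\le(1+\varepsilon)J(x^\dagger)$, then $J(x)\le(1+\varepsilon)^2\alpha\varrho$. With (A1), this gives

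$$R(x)\le(1+\varepsilon)^2\varrho,\qquad\|x-x^\dagger\|_{H^{-s}}\le3C_A\varepsilon^{-1/2}\delta .$$

For this choice of $\alpha$ and fixed $\varrho$, the iteration count (6.3) is $O_\varepsilon(\log(1/\delta))$ as $\delta\to0$.

## 7. Weakly smoothing operators: the case $s<d/2$.

For $s<d/2$, point sources do not belong to $H^{-s}$, and the natural unknowns are pixel values. For translation invariant problems, an analogue of Theorem 5.3 holds without correction spikes, and therefore for every nonnegative separable penalty.

Let $\Lambda\subset\mathbb Z^d$ be finite and put $\hat x(\zeta)=\sum_tx(t)e^{-it\cdot\zeta}$. We assume that

$$\|Ax\|^2=\int_{[-\pi,\pi]^d}k\,|\hat x|^2\,d\zeta,\qquad C_A^{-1}\varrho^{-2s}\le k\le C_A\varrho^{-2s},\qquad|\nabla k|\le C_A\varrho^{-2s-1}. \tag{7.1}$$

Here $\varrho(\zeta)=\lambda+\operatorname{dist}(\zeta,2\pi\mathbb Z^d)$ for some $\lambda\in[0,1]$. The function $k$ is even, periodic, and locally Lipschitz where $\varrho>0$.

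The X-ray transform with complete data, applied to pixel images in dimension $d\ge2$, is an example. By the Fourier slice theorem, up to a constant factor,

$$k(\zeta)=\sum_{\nu\in\mathbb Z^d}\|\zeta+2\pi\nu\|_2^{-1}\prod_{i=1}^d\frac{\sin^2(\zeta_i/2)}{(\zeta_i/2+\pi\nu_i)^2}.$$

On $[-\pi,\pi]^d$, the term $\nu=0$ satisfies the bounds in (7.1) with $s=1/2$ and $\lambda=0$. The other terms sum to a nonnegative Lipschitz function. The pixel size only contributes a factor to $A$, which can be absorbed in the data and the penalty.

**THEOREM 7.1.** *Let $0<s<d/2$, assume* (7.1)*, and let*

$$J(x)=\|Ax-y^\delta\|^2+\sum_{t\in\Lambda}f_t(x(t))$$

*with arbitrary functions $f_t:\mathbb R\to[0,\infty]$. For each $\varepsilon\in(0,1]$ there is $r=r(\varepsilon,d,s,C_A)$ with the following property. If $J(x)$ is finite and cannot be decreased by changing $x$ inside one cube of side $r$, then $J(x)\le(1+\varepsilon)\inf J$.*

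*Proof.* Let $J(z)<\infty$, $h=z-x$, and $\gamma\in(0,1)$. By mollifying the indicator function of the unit cube, we obtain a smooth $\chi\ge0$, supported in $[-1,2]^d$, with

$$\sum_{\nu\in\mathbb Z^d}\chi(\cdot-\nu)=1,\qquad 1-\gamma\le\int\chi^2\le1 .$$

Fix $\ell\ge1$ and draw $u$ uniformly from $[0,1]^d$. Given $u$, assign the points $t\in\Lambda$ independently to classes $S_\nu$, with probabilities $\chi(t/\ell-u-\nu)$. Each class lies in a cube of side $3\ell$. Distinct points $t,t'$ fall into the same class with probability $\Theta((t-t')/\ell)$, where

$$\Theta(v)=\int\chi(u+v)\chi(u)\,du=\int e^{iv\cdot\eta}\varphi(\eta)\,d\eta .$$

Here $\varphi=(2\pi)^{-d}|\hat\chi|^2$ is a nonnegative Schwartz function with $\int\varphi=\Theta(0)\in[1-\gamma,1]$. It follows that

$$\mathbb E\sum_\nu\|A1_{S_\nu}h\|^2=\int k_\ell|\hat h|^2+(1-\Theta(0))\|h\|_2^2\int k, \tag{7.2}$$

where these integrals are over $[-\pi,\pi]^d$ and

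$$k_\ell(\zeta)=\int_{\mathbb R^d}k(\zeta-\eta/\ell)\varphi(\eta)\,d\eta .$$

Since $2s<d$ and $k\ge c$, the last term of (7.2) is at most $C\gamma\|Ah\|^2$.

Put $a=\ell\varrho(\zeta)$. Again because $2s<d$, the integral of $\eta\mapsto k(\zeta-\eta/\ell)$ over any unit cube is at most $C\ell^{2s}$. Hence

$$k_\ell(\zeta)\le C_\gamma\ell^{2s}\le C_\gamma a^{2s}k(\zeta).$$

Now let $a\ge1$. For $|\eta|\le a/2$, the gradient bound gives $k(\zeta-\eta/\ell)\le k(\zeta)(1+C|\eta|/a)$. By the rapid decay of $\varphi$, the region $|\eta|>a/2$ contributes at most $C_\gamma\ell^{2s}a^{-2s-1}\le C_\gamma k(\zeta)/a$. Altogether, almost everywhere,

$$k_\ell\le k\,\big(1+C_\gamma\min\{a^{2s},a^{-1}\}\big).$$

The average of $k_\ell$ over $\ell=2,4,\dots,2^M$ is therefore at most $(1+C_\gamma/M)k$. For sufficiently large $M=M(\gamma)$, some partition thus satisfies

$$\sum_\nu\|A1_{S_\nu}h\|^2\le(1+C\gamma)\|Ah\|^2 .$$

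With $r=3\cdot2^M$, the separability of the penalty gives

$$0\le\sum_\nu\big(J(x+1_{S_\nu}h)-J(x)\big)\le J(z)-J(x)+C\gamma\,(J(x)+J(z)).$$

We conclude as in Theorem 5.3. ☐

## 8. The dependence on the accuracy.

Under Assumption 2.1, the cost cannot be polynomial in both $N$ and $1/\varepsilon$ unless NP-hard problems are tractable.

**PROPOSITION 8.1.** *Fix $d$, $s>d/2$, an integer $m>2s+1$, and a rational $p\in(0,1)$. There are $C_A$ and $c>0$ such that it is NP-hard to approximate $J^*$ within the factor $1+cN^{-d-4}$ for operators satisfying Assumption 2.1. The input consists of rational values of $\alpha$, $\|y^\delta\|^2$, $A^*y^\delta$, and $K$ on the grid.*

*Proof.* Let $H$ be the adjacency matrix of a graph with independence number $\iota$. Computing $\iota$ is NP-hard [5]. After adding isolated vertices, we may take $\Lambda=\Gamma_1$ as the vertex set, for a suitable $b\le N$.

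Let $\chi$ be smooth, even, and supported in $|t|<1/4$, with $\chi(0)=1$ and $\hat\chi\ge0$. Let $G$ be the multiple of the inverse Fourier transform of $(1+\|\zeta\|_2^2)^{-s}$ with $G(0)=1$. The Fourier transform of $\chi G$ is a symbol of order $-2s$ and is bounded below by $c(1+|\zeta|)^{-2s}$. Hence $(\chi G)(t-t')$ satisfies Assumption 2.1. Define

$$K(t,t')=(\chi G)(t-t')+\vartheta\sum_{\xi,\xi'\in\Lambda}H_{\xi\xi'}\,\chi(t-\xi)\chi(t'-\xi'),\qquad\vartheta=c_1N^{-d-3},$$

with a small rational constant $c_1>0$.

The quadratic form of the second term is bounded in modulus by $C\vartheta N^2\|x\|_{H^{-s}}^2$. Thus $K$ is positive definite and is the kernel of an operator satisfying (A1). The second term is itself bounded by $C\vartheta$, and its Taylor remainders are bounded by $C\vartheta\ell^m$. Since $m>2\sigma+d+1$ and $\vartheta b^{d+1}\le1$, (A2) also holds with a uniform constant.

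On $\Lambda$, the Gram matrix is $\mathrm{Id}+\vartheta H$. Let $\alpha=1/(1-p)$. Choose $y^\delta$ in the span of the $A\delta_\xi$ with $2\langle y^\delta,A\delta_\xi\rangle=1+\alpha+\vartheta$ for all $\xi\in\Lambda$. Then $\|y^\delta\|^2$ is rational, computable in polynomial time, and at most $CN$. Moreover,

$$J(x)=\|y^\delta\|^2+\sum_\xi f(x(\xi))+\vartheta\Phi(x),$$

where

$$f(u)=u^2-(1+\alpha)u+\alpha|u|^p,\qquad\Phi(x)=x^THx-\sum_\xi x(\xi).$$

For $u>0$, the function $f(u)/u$ has positive second derivative and attains its minimum $0$ at $u=1$. For $u\le0$ we have $f(u)\ge u^2$. It follows that $f(0)=f(1)=0$ and $f(u)\ge c\operatorname{dist}(u,\{0,1\})^2$.

The minimum of $\Phi$ over $\{0,1\}^\Lambda$ is $-\iota$. If $x=\bar x+e$, where $\bar x$ is a nearest binary vector, then

$$\Phi(x)\ge-\iota-3N^{3/2}\|e\|_2-N\|e\|_2^2 .$$

Minimizing the resulting lower bound for $J$ over $\|e\|_2$ gives

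$$-\vartheta\iota-C\vartheta^2N^3\le J^*-\|y^\delta\|^2\le-\vartheta\iota .$$

For small $c_1$ we have $C\vartheta N^3\le1/4$. Since $J^*\le CN$, knowing $J^*$ with relative error $cN^{-d-4}$ determines $\iota$ if $c$ is small enough. ☐

In summary, for the operators of Section 2, ill-posedness and non-convexity do not prevent global minimization to a fixed relative accuracy, and the number of steps is independent of the discretization. This is a result on complexity, and we have made no numerical tests. The proof gives $r\le\exp(C\varepsilon^{-2})$ in Theorem 5.3, and the local problems are solved by enumeration, so the constants are far too large for direct use. We have not treated nonlinear or infinitely smoothing operators, or the borderline case $s=d/2$. Nearly linear cost is proven only for $s>d/2$.
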